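# Structured Stochastic Linear Bandits: Masking and Matrix Rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic linear bandits in $\mathbb R^p$ whose parameter is supported on one of at most $e^h$ known patterns, each consisting of at most $s$ blocks of $b$ coordinates. The Gaussian width bound on the regret is $\widetilde O(\sqrt{p(sb+h)T})$. Call a decision set *maskable* if it is closed under zeroing blocks, or closed under negating blocks. On every fixed maskable set we obtain expected regret $\widetilde O(\sqrt{p\min(s,h)T}+sb\sqrt T)$, provided that $h\ge s$, $h\le b$ or $s^2b\le p$. This covers all group-sparse models, where the rate is minimax optimal over such sets and saves a factor of up to $\sqrt b$.

For overlapping patterns, masking cannot be dropped. We construct polynomially many small patterns whose regret on the unit ball is $\widetilde O(\sqrt{pT})$. On a section of that ball of codimension $o(p)$, it is at least $p^c\sqrt{pT}$ for $T\ge p^5$ and a small constant $c>0$. The proof converts non-rigidity of matrices into regret lower bounds. It also shows that sufficiently strong regret bounds for arbitrary decision sets would yield explicit rigid matrices, against changes of subexponential size.

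## 1 Introduction

A stochastic linear bandit runs for $T$ rounds. In round $t$ the algorithm plays $x_t$ from a decision set $\mathcal X\subset\mathbb R^p$ and sees the loss $\ell_t=\langle x_t,\theta^*\rangle+\eta_t$. Its regret is

$$R_T=\sum_{t=1}^T\langle x_t,\theta^*\rangle-T\min_{x\in\mathcal X}\langle x,\theta^*\rangle. \tag{1}$$

Johnson, Sivakumar and Banerjee [13] proposed measuring the benefit of a structured $\theta^*$ by the Gaussian width $w$ of the structure. They stated regret bounds of order $w\sqrt{pT}$ and conjectured that the remaining $\sqrt p$ could also be replaced by a width.

For structured sparsity, $w^2\lesssim sb+h$. Here $sb$ counts the unknown coefficients and $h$ counts the bits needed to describe their location. Locating the support can require a search of all $p$ coordinates, so the product $ph$ is natural. It is less clear why the number of coefficients should also be multiplied by $p$.

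We show that the answer depends on the decision set. If actions can be masked, the two costs separate in a wide range of models. For general decision sets they do not, and the obstruction comes from matrix rigidity.

### 1.1 Previous Works

Without structure, the opt/minimax regret is $\widetilde\Theta(p\sqrt T)$ [9]. For $s$-sparse parameters it is $\widetilde\Theta(\sqrt{spT})$ [1, 16]. On the hypercube, random signs give $\widetilde O(s\sqrt T)$ [15].

For group sparsity, [13] states $\widetilde O(\sqrt{sbpT})$, first for the unit ball and, in its later version, for convex decision sets. The same rate follows from [1] by ignoring the groups. We know of no better bound of order $\sqrt T$ for general maskable sets. Other results depend on the number of actions [19], or exploit low rank on the Frobenius ball [12].

Adaptivity is known to help with structured supports when all measurement directions are available [8]. The closest bandit work is by Maiti, Xu and Jamieson [18]. They estimate a Euclidean norm by repeating a few random measurements, and thereby identify a good arm in a union of orthogonal balls faster than any fixed design. We use this repetition idea together with precision sampling [6], halving [17] and phased elimination [16].

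A matrix is *rigid* if it is far from low rank in the number of entries that must be changed [21]. Alman and Williams [3] proved that Walsh–Hadamard matrices are not rigid. Constructing rigid matrices is a long-standing problem even when polynomially many rows are allowed [10]. Sparse combinations with large cancellations, which drive our lower bound, are also studied for regression in [14]. We know of no earlier connection between rigidity and regret.

### 1.2 Overview of Contributions

First, we give an algorithm for every fixed maskable decision set (Theorem 1). It needs no curvature, restricted eigenvalue or minimum signal condition. For group sparsity its expected regret is $\widetilde O(\sqrt{spT}+sb\sqrt T)$, and the unit ball shows that this is optimal (Theorem 2).

Second, we show that the guarantee fails on general decision sets when patterns overlap (Theorem 3). Deleting a vanishing fraction of the directions of the unit ball can increase the minimax regret by a power of $p$.

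Third, we prove a general transfer from non-rigidity to regret (Theorem 4). Besides implying Theorem 3, it gives a barrier to upper bounds for arbitrary decision sets (Corollary 3).

These results concern structured sparsity rather than all norms. We do not claim computational efficiency, and the exponent in Theorem 3 is small.

## 2 Problem Setting

The coordinates are divided into $G$ blocks of size $b$, so $p=Gb$. We write $x_g$ for block $g$ of $x$, and $x_B$ for $x$ with the blocks outside $B$ set to zero.

The algorithm knows $T$, a compact decision set $\mathcal X$, and a nonempty family $\mathcal S$ of *patterns*. Each pattern is a subset of $[G]$ of size at most $s$, where $1\le s\le G$. The parameter is supported on an unknown $S^*\in\mathcal S$. Put $h=1+\log|\mathcal S|$.

We assume $|\langle x,\theta^*\rangle|\le1$ on $\mathcal X$. Given the past and the current action, $\eta_t$ is centered and 1-sub-Gaussian. All lower bounds use standard Gaussian noise and $\|\theta^*\|_2\le1$. The notation $\widetilde O$ hides fixed powers of $\log(2pT)$.

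**Definition 1** The set $\mathcal X$ is *maskable* if there is $\rho\in\{0,-1\}$ such that multiplying any one block of an action by $\rho$ gives another action. We call this operation masking the block.

Examples are all $L_q$ balls, the hypercube, and mixed-norm balls. So are the indicator vectors of any downward-closed set system, such as matchings, knapsacks or matroids. The definition places no restriction on the geometry within a block.

## 3 Structured Estimation

Fix $F\subseteq[G]$ and a compact $\mathcal A\subseteq\mathcal X$ that is closed under masking blocks outside $F$. For $x\in\mathcal A$ and $\sigma\in\{\pm1\}^{F^c}$, let $x^\sigma\in\mathcal A$ be $x$ masked on the blocks with $\sigma_g=-1$. Then

$$\langle x^\sigma,\theta^*\rangle=a_0(x)+\sum_{g\notin F}\sigma_ga_g(x),\qquad a_g(x)=\tfrac{1-\rho}{2}\langle x_g,\theta_g^*\rangle, \tag{2}$$

where $a_0(x)$ does not depend on $\sigma$. Any signed sum of distinct $a_g(x)$ is half the difference of two mean losses, so it lies in $[-1,1]$.

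We need a design that detects every important set of blocks without examining any block too often.

**Lemma 1** *There is a finitely supported distribution $\pi$, independent of $\theta^*$, on pairs $(x,A)$ with $x\in\mathcal A$ and $A\subseteq F^c$, with the following properties. Write $\omega(B)=\mathbb E_\pi\sum_{g\in A\cap B}a_g(x)^2$.*

1. *For every $g$, $\;\mathbb P_\pi(g\in A)\le s/G$.*
2. *If $B\subseteq F^c$ and $|B|\le s$, then $\langle x,\theta^*_B\rangle^2\le8p\,\omega(B)$ for all $x\in\mathcal A$.*

**Proof:** Let $Q_g=\mathbb E_\pi[\mathbf 1_{g\in A}\,x_gx_g^\top]$, regarded as an operator on the span of $\{x_g:x\in\mathcal A\}$. Choose $\pi$ to maximize

$$\sum_{g\notin F}\log\det Q_g-\frac ps\,\mathbb E_\pi|A|.$$

By compactness and Carathéodory's theorem, there is a finitely supported maximizer, and each of its $Q_g$ is invertible. Put $\Psi(x,A)=\sum_{g\in A}(x_g^\top Q_g^{-1}x_g-p/s)$. Differentiating toward a point mass gives

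$$\Psi(x,A)\le\mathbb E_\pi\Psi\le p\qquad\text{for all }(x,A).$$

Thus every pair in the support of $\pi$ maximizes $\Psi$. Removing a block from such a pair cannot increase $\Psi$, so $x_g^\top Q_g^{-1}x_g\ge p/s$ for $g\in A$. Taking expectations gives $(p/s)\mathbb P_\pi(g\in A)\le b$, which is the first claim.

For $|B|\le s$, the bound on $\Psi$ gives $\sum_{g\in B}x_g^\top Q_g^{-1}x_g\le2p$. By Cauchy–Schwarz,

$$\langle x,\theta_B^*\rangle^2\le2p\sum_{g\in B}\theta_g^{*\top}Q_g\theta_g^*\le8p\,\omega(B).\qquad\blacksquare$$

Let $\delta=(3pT)^{-10}$ and $L=16\log(2/\delta)$. We use two measurements, each with a threshold $u>0$.

**Probe$(x,u)$.** Play $x^\sigma$ for $\lceil L/u\rceil$ rounds, with fresh uniform signs in each round. Let $\hat a_g$ be the average of $\sigma_g\ell_t$. Report each $g\notin F$ with $\hat a_g^2\ge u$.

**Screen$(x,A,u)$.** Draw uniform signs $\sigma$ on $A$ once, and set the other signs to $1$. Obtain $\sigma'$ by reversing the signs on $A$. Play each of $x^\sigma$ and $x^{\sigma'}$ for $\lceil L/u\rceil$ rounds. Half the difference of the average losses is an estimate $\hat Y$ of $Y=\sum_{g\in A}\sigma_ga_g(x)$. The screen *fires* if $\hat Y^2\ge u$.

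By (2), each estimation error is an average of martingale differences with variance proxy at most $2$. It therefore exceeds $\sqrt u/2$ in absolute value with probability at most $\delta$. Outside this event,

$$\text{value}^2\ge\tfrac94u\ \Longrightarrow\ \text{estimate}^2\ge u\ \Longrightarrow\ \text{value}^2\ge\tfrac14u. \tag{3}$$

## 4 Algorithm

Eliminating bad actions can destroy maskability. We eliminate using estimates supported on a small set $F$, so that masking remains available on all other blocks. Define

$$M=s^2b^2+\min\{ps,\ h(p+bs^2)\}. \tag{4}$$

### 4.1 Algorithm

**Algorithm 1** Masked Elimination

1. Start with $\mathcal A=\mathcal X$ and $F=\emptyset$.
2. For $\epsilon=1/2,1/4,\dots$, while $\epsilon\ge\sqrt{M/T}$:
   - Compute the design $\pi$ of Lemma 1, and put $\lambda=\epsilon^2/(8p)$.
   - Run Search I if $ps$ attains the minimum in (4), and Search II otherwise. Add its output to $F$.
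   - Compute an estimate $\hat\theta$ of $\theta_F^*$ that is supported on $F$.
   - Keep the actions $x\in\mathcal A$ with $\langle x,\hat\theta\rangle\le\min_{x'\in\mathcal A}\langle x',\hat\theta\rangle+4\epsilon$.
3. Play any surviving action for the remaining rounds.

The algorithm halts after round $T$, even in the middle of a phase.

#### 4.1.1 Search Rounds

A *trial with cutoff $u_0$* draws $(x,A)\sim\pi$ and an independent uniform $u\in[0,1]$. If $u<u_0$, it ends without playing.

**Search I.** Run $\lceil sL/\lambda\rceil$ trials with cutoff $\lambda/(9s)$, each calling Probe$(x,u)$. Return the reported blocks, keeping at most $s$ of them.

**Search II.** Set $\mathcal V=\mathcal S$ and $\alpha=\lambda G/(2s^2)$. Repeat the following *pass*.

1. Let $C$ be the set of blocks lying in more than half of the patterns in $\mathcal V$.
2. Run up to $\lceil L/\lambda\rceil$ trials with cutoff $\lambda/9$. Each calls Screen$(x,A\setminus C,u)$ and, if it fires, Probe$(x,4\alpha/9)$.
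3. As soon as a block $g\notin C$ is reported, delete from $\mathcal V$ the patterns that omit $g$, and end the pass.
4. If no such block was reported, or if $\mathcal V$ is empty, return $C$.

#### 4.1.2 Estimation Rounds

We can observe $\langle x,\theta_F^*\rangle$ without bias using only actions in $\mathcal A$. Let $x'$ be $x$ masked on $F^c$. If $\rho=0$, play $x'$. If $\rho=-1$, average the losses of $x$ and $x'$.

Let $d$ be the dimension of the span of $\{x_F:x\in\mathcal A\}$, and let $\nu$ be the design of Fact 1 for this set. Put $n=\lceil C_1d(d+L)/\epsilon^2\rceil$ for a large absolute constant $C_1$. Take $\lceil n\nu(x)\rceil$ observations at each design point, and let $\hat\theta$ be the least squares estimate in the span.

### 4.2 Regret Bounds

**Theorem 1** *For every family $\mathcal S$ and every maskable $\mathcal X$, Algorithm 1 satisfies $\mathbb ER_T=\widetilde O(\sqrt{MT})$. In particular, if $h\ge s$, $h\le b$ or $s^2b\le p$, then*

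$$\mathbb ER_T=\widetilde O\Big(\sqrt{p\min(s,h)\,T}+sb\sqrt T\Big). \tag{5}$$

**Theorem 2** *Let $\mathcal X$ be the unit ball. Suppose that some pattern has $s$ blocks and that every set of $k\ge1$ blocks is contained in a pattern, where $k\le s$. Then every algorithm has, for some $\theta^*$,*

$$\mathbb ER_T=\Omega\Big(\min\big\{T,\ \sqrt{pkT}+sb\sqrt T\big\}\Big).$$

There is such a family with at most $(G+1)^k$ patterns. Hence (5) is optimal up to logarithms, in the worst case over families and maskable sets, when $h\ge1+\log(G+1)$ and $T\ge M$.

**Theorem 3** *For every $\beta\in(0,1/2]$ there is $c>0$ such that the following holds for $b=1$ and all sufficiently large powers of two $p$. There are $O(p^4)$ patterns of size at most $p^\beta$ and a subspace $W$ of dimension at most $p^{1-c}$ such that:*

1. *On the unit ball, Algorithm 1 has expected regret $\widetilde O(\sqrt{pT})$.*
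2. *On the unit ball of $W^\perp$, for every $T\ge p^5$, every algorithm has expected regret at least $p^c\sqrt{pT}$ for some $\theta^*$.*

## 5 Analysis

Sections 5.2 and 5.3 prove Theorem 1, and Section 5.4 proves Theorem 2. Section 5.5 establishes the transfer from non-rigidity to regret, which Section 5.6 uses to prove Theorem 3.

### 5.1 Assumptions and Notation

For the upper bound we let every phase run to completion, extending the noise by zero after round $T$. Every phase has $\epsilon^2\ge1/T$, so $\lambda\ge1/(8pT)$.

For the lower bounds, let $\bar x=T^{-1}\sum_tx_t$. On the unit ball of a subspace with orthogonal projection $P$,

$$R_T=T\big(\|P\theta^*\|_2+\langle\bar x,P\theta^*\rangle\big). \tag{6}$$

The standard results we use are stated in Appendix A.

### 5.2 Bound on the Search Rounds

**Lemma 2** *Given the past, the search in a phase takes $\widetilde O(M/\epsilon^2)$ rounds in expectation and returns a set $C$ of at most $2s$ blocks. Except with probability $O(p^3TL\delta)$,*

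$$\omega\big(S^*\setminus(F\cup C)\big)\le\lambda.$$

**Proof:** A measurement at the random threshold $u$ has expected length at most $2\int_{u_0}^1\lceil L/u\rceil\,du=\widetilde O(1)$.

*Search I.* The expected length is $\widetilde O(s/\lambda)=\widetilde O(ps/\epsilon^2)$. Suppose $\omega(\{g\})\ge\lambda/s$. Since $u$ is uniform and $|a_g|\le1$, (3) shows that a trial reports $g$ with probability at least

$$\frac49\,\omega(\{g\})-\frac{\lambda}{9s}-\delta\ge\frac{\lambda}{4s}.$$

So $g$ is missed with probability at most $e^{-L/4}\le\delta$. The other blocks of $S^*\setminus F$ contribute at most $\lambda$ in total.

*Search II.* Always $|C|\le2s$. Each pass that finds a block at least halves $\mathcal V$, so there are $O(h)$ passes.

Fix a pass. Put $B=S^*\setminus(F\cup C)$ and $z=\sum_{g\in A\cap B}a_g(x)^2$. The screened quantity satisfies $|Y|\le1$ and $\mathbb E[Y^2\mid x,A]=z$. By (3),

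$$\tfrac49z-\tfrac\lambda9-\delta\ \le\ \mathbb P(\text{the screen fires}\mid x,A)\ \le\ 4z+\delta. \tag{7}$$

Call $(x,A)$ *rich* if $a_g(x)^2\ge\alpha$ for some $g\in A\cap B$, and *poor* otherwise. For a rich pair, the probe reports a block outside $C$ with probability at least $1-\delta$. The first part of Lemma 1 gives

$$\mathbb E_\pi[z\mathbf 1_{\rm poor}]\le\alpha\,\mathbb E_\pi|A\cap B|\le\alpha s^2/G=\lambda/2. \tag{8}$$

If $\omega(B)>\lambda$, then $\mathbb E_\pi[z\mathbf 1_{\rm rich}]\ge\lambda/2$. By (7), each trial then finds a block with probability at least $\lambda/9-2\delta\ge\lambda/10$. The whole pass finds none with probability at most $e^{-L/10}\le\delta$.

Whatever the value of $\omega(B)$, (7) and (8) show that a trial makes a fruitless probe with probability at most $2\lambda+2\delta$. A pass therefore makes $O(L)$ probes in expectation. Its expected length is

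$$\widetilde O(1/\lambda+1/\alpha)=\widetilde O\big((p+bs^2)/\epsilon^2\big).$$

Finally, either search runs $O(p^2TL)$ trials, because $s,h=O(p)$. By (3), a trial reports a block outside $S^*$ with probability at most $G\delta$. If this never happens, Search I discards no reported block and Search II never deletes $S^*$. A union bound completes the proof. ∎

### 5.3 Regret Analysis

**Proof of Theorem 1:** The set $F$ only grows, and every estimate is supported on it. Hence $\mathcal A$ stays compact and closed under masking outside $F$. There are $O(\log T)$ phases, so $d=\widetilde O(sb)$.

In the estimation rounds, the design matrix $V$ satisfies $x_F^\top V^{-1}x_F\le d/n$ on $\mathcal A$. By Fact 2, the squared estimation error in the $V$-norm is $O(d+L)$ with probability at least $1-\delta$. For large $C_1$ this gives $|\langle x,\hat\theta-\theta_F^*\rangle|\le\epsilon$ on $\mathcal A$. These rounds number $O(n+d^2)=\widetilde O(s^2b^2/\epsilon^2)$.

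Combining this with Lemmas 1 and 2, with probability $1-O(1/T)$ every phase satisfies

$$\max_{x\in\mathcal A}|\langle x,\hat\theta-\theta^*\rangle|\le2\epsilon.$$

On this event an optimal action always survives. After the phase with accuracy $\epsilon$, every survivor has gap at most $8\epsilon$. Thus every action played during that phase has gap at most $16\epsilon$.

The phase has expected length $\widetilde O(M/\epsilon^2)$, so it contributes $\widetilde O(M/\epsilon)$ to the expected regret. These contributions sum to $\widetilde O(\sqrt{MT})$. Step 3 contributes $O(\sqrt{MT})$, also when no phase is run. The failure event contributes $O(1)$. Each of the three conditions in the theorem reduces (4) to (5). ∎

### 5.4 Lower Bound on the Unit Ball

The following Assouad argument uses a truncated version of the Bernoulli prior of [7].

**Proof of Theorem 2:** We prove a lower bound of order $\min\{T,\sqrt{nkT}\}$ for $k$-sparse parameters on $n\ge k$ given coordinates. Applying it to the pairs $(p,k)$ and $(sb,sb)$ gives the theorem. Replacing $k$ by $\lceil k/2\rceil$, we may assume $n-k+1\ge n/2$.

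Let $q=2k/n$. Draw a set $S$ of at most $k$ coordinates with probability proportional to $q^{|S|}$. The probabilities of the sizes $0,\dots,k$ are nondecreasing, so $\mathbb E|S|\ge k/2$ and $\mathbb E\sqrt{|S|}\ge\sqrt k/2$. Set $\theta_i^*=a\sigma_i$ on $S$, with uniform signs, and zero elsewhere.

Fix $S$, an index $i\in S$ and the other signs. Let $P_+,P_-,P_0$ be the laws of the history when $\theta_i^*=a,-a,0$. The squared Hellinger distance $H_i^2=\int(\sqrt{dP_+}-\sqrt{dP_-})^2$ satisfies

$$H_i^2\le2\,\mathrm{KL}(P_0\|P_+)+2\,\mathrm{KL}(P_0\|P_-)=2a^2\,\mathbb E_0\sum_tx_{t,i}^2.$$

The set $S$ is $q$ times as likely as $S\setminus\{i\}$, so $\mathbb E\sum_{i\in S}H_i^2\le2a^2qT$.

Under the same conditioning, Cauchy–Schwarz gives $|\mathbb E\sigma_i\bar x_i|\le H_i(\mathbb E\bar x_i^2)^{1/2}$. Summing, averaging and using $\|\bar x\|_2\le1$ yields $|\mathbb E\langle\bar x,\theta^*\rangle|\le a^2\sqrt{2qT}$. By (6),

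$$\mathbb ER_T\ge Ta\sqrt k\,\big(\tfrac12-2a\sqrt{T/n}\big).$$

Take $a=\min\{k^{-1/2},\frac18\sqrt{n/T}\}$. ∎

### 5.5 From Non-Rigidity to Regret

In this section $b=1$. Let $\phi(t)=t^2$ on $[0,1]$ and $\phi(t)=2t-1$ for $t>1$. This function is convex, and $\min(t,t^2)\le\phi(t)\le\min(2t,t^2)$. Put $c_0=10^{-10}$.

**Definition 2** Let $m\ge1$ and let $r$ be a positive integer. A finitely supported random vector $v\in\mathbb R^p$ is *$(m,r)$-spread* if $\mathbb Evv^\top=I$ and

$$r\,\mathbb E\,\phi\big(m\langle v,x\rangle^2/r\big)\le c_0\qquad\text{for every unit vector }x.$$

**Theorem 4** *Let $v$ be $(m,r)$-spread with $r\le10^{-7}p$, and let $W$ be a subspace of dimension at most $p/2$. Suppose each value of $v$ is congruent modulo $W$ to a vector $\tilde v$ with at most $s_0$ nonzero entries and $\|\tilde v\|_2\le\Gamma$.*

*Then there is a family of $O(p^4)$ patterns of size at most $rs_0$ with the following property. On the unit ball of $W^\perp$, for every $T\ge mr\Gamma^2$, every algorithm has $\mathbb ER_T=\Omega(\sqrt{mpT})$ for some $\theta^*$.*

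The idea is that a Gaussian combination of $r$ copies of $\tilde v$ is sparse, yet looks like an unstructured Gaussian vector to actions in $W^\perp$.

Identify $W^\perp$ with $\mathbb R^d$, where $d\ge p/2$, and let $P$ be the projection onto it. A *draw* consists of independent copies $v_1,\dots,v_r$ of $v$. It determines

$$U=r^{-1/2}[Pv_1,\dots,Pv_r],\qquad\Sigma=UU^\top,\qquad\Xi=\Sigma-I.$$

Call $(\Lambda,\mu)$ *admissible* if $\Lambda\succeq0$ and $\operatorname{tr}\Lambda+\|\mu\|_2^2\le m$. With $\bar\Lambda=\Lambda(I+\Lambda)^{-1}$, define

$$\Delta_{\Lambda,\mu}(\Xi)=(\operatorname{tr}\bar\Lambda\Xi)^2+(\mu^\top\Xi\mu)^2+\mu^\top\Xi\Lambda\Xi\mu.$$

**Lemma 3** *There is a list of $K=O(p^4)$ draws such that:*

1. *For every admissible $(\Lambda,\mu)$, at least 99% of the draws have $\Delta_{\Lambda,\mu}(\Xi)\le10^{-4}$.*
2. *For every $x$ with $\|x\|_2\le1$, at least 99% have $x^\top\Sigma x\le500$.*
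3. *At least 99% have $\operatorname{tr}\Sigma\ge d/2$.*

**Proof:** Fix an admissible pair. For $u=Pv$, put

$$t=\frac{u^\top(\Lambda+\mu\mu^\top)u}{r},\qquad\xi=\frac1r\Big(u^\top\bar\Lambda u,\ \langle u,\mu\rangle^2,\ \langle u,\mu\rangle\Lambda^{1/2}u\Big).$$

Then $\|\xi\|_2\le t$, and $\Delta_{\Lambda,\mu}(\Xi)=\|\sum_{i\le r}(\xi_i-\mathbb E\xi)\|_2^2$. Diagonalizing $\Lambda+\mu\mu^\top$ and using the convexity of $\phi$ gives $r\,\mathbb E\phi(t)\le c_0$.

Split $\xi$ according to whether $t\le1$. Bound the first part by its variance and the second by the triangle inequality:

$$\mathbb E\sqrt{\Delta_{\Lambda,\mu}(\Xi)}\le\sqrt{r\,\mathbb E[t^2\mathbf 1_{t\le1}]}+2r\,\mathbb E[t\mathbf 1_{t>1}]\le\sqrt{c_0}+2c_0.$$

By Markov's inequality, a draw violates the first condition with probability at most $0.002$. The same holds for the second condition, since $\mathbb E\Sigma=I$.

All these conditions are halfspaces in the vector $(\Sigma,\Xi\otimes\Xi)$, which has dimension at most $2p^4$. Fact 3 gives one list for which both claims hold simultaneously.

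For the third claim, apply the first with $\Lambda=(m/d)I$ and $\mu=0$. It gives $|\operatorname{tr}\Xi|\le0.01(1+d/m)\le d/2$. ∎

**Lemma 4** *Let $\Lambda\succeq0$, $y=(I+\Lambda)\mu$ and*

$$Z(\Sigma)=\mathbb E_{\vartheta\sim N(0,\Sigma)}\exp\big(\langle y,\vartheta\rangle-\tfrac12\vartheta^\top\Lambda\vartheta\big).$$

*If $\Delta_{\Lambda,\mu}(\Sigma-I)\le10^{-4}$, then $Z(\Sigma)\ge0.98\,Z(I)$.*

**Proof:** Gaussian integration gives

$$\log Z(\Sigma)=-\tfrac12\log\det(I+\Lambda^{1/2}\Sigma\Lambda^{1/2})+\max_z\Big\{\langle y,Uz\rangle-\tfrac12z^\top U^\top\Lambda Uz-\tfrac12\|z\|_2^2\Big\}.$$

By concavity, the log-determinant is at most $\log\det(I+\Lambda)+\operatorname{tr}\bar\Lambda\Xi$. At $z=U^\top\mu$, the expression in braces equals

$$\tfrac12\big(\mu^\top(I+\Lambda)\mu+\mu^\top\Xi\mu-\mu^\top\Xi\Lambda\Xi\mu\big).$$

Consequently,

$$\log\frac{Z(\Sigma)}{Z(I)}\ge\tfrac12\big(-\operatorname{tr}\bar\Lambda\Xi+\mu^\top\Xi\mu-\mu^\top\Xi\Lambda\Xi\mu\big)\ge-0.0101.\qquad\blacksquare$$

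**Proof of Theorem 4:** Take the list of Lemma 3. The pattern of draw $j$ is the union of the supports of $\tilde v_{j1},\dots,\tilde v_{jr}$. Put $\tau^2=m/(101T)$. Choose $j$ uniformly and $z\sim N(0,I_r)$, and set

$$\theta^*=\frac{\tau}{\sqrt r}\sum_{i=1}^rz_i\tilde v_{ji}.$$

Then $P\theta^*=\tau\vartheta$, where $\vartheta=U_jz$.

Fix any algorithm. Let $P_j$ be the law of its history given $j$, and let $P_0$ be the law when instead $\vartheta\sim N(0,I_d)$. From the history, form

$$\Lambda=\tau^2\sum_tx_tx_t^\top,\qquad y=\tau\sum_t\ell_tx_t,\qquad\mu=(I+\Lambda)^{-1}y.$$

The algorithm's own sampling probabilities cancel in likelihood ratios, so $dP_j/dP_0=Z(\Sigma_j)/Z(I)$.

Always $\operatorname{tr}\Lambda\le m/101$. Under $P_0$, the posterior of $\vartheta$ is $N(\mu,(I+\Lambda)^{-1})$. Hence

$$\mathbb E_0\|\mu\|_2^2=d-\mathbb E_0\operatorname{tr}(I+\Lambda)^{-1}\le m/101.$$

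So $(\Lambda,\mu)$ is admissible with $P_0$-probability at least $0.99$.

For each such history, Lemmas 3 and 4 show that at least 98% of the indices $j$ satisfy both $dP_j/dP_0\ge0.98$ and $\bar x^\top\Sigma_j\bar x\le500$. Under the actual prior, therefore,

$$\mathbb P(\bar x^\top\Sigma_j\bar x\le500)\ge0.99\cdot0.98^2\ge0.95.$$

Markov's inequality gives $\mathbb P(\|z\|_2^2\le100r)\ge0.99$. Since $\mathbb E[\|\vartheta\|_2^4\mid j]\le3(\operatorname{tr}\Sigma_j)^2$, the Paley–Zygmund inequality and Lemma 3 give

$$\mathbb P(\|\vartheta\|_2^2\ge d/8)\ge0.99\cdot\tfrac3{16}\ge0.18.$$

These three events hold together with probability at least $0.12$. When they do,

$$|\langle\bar x,\vartheta\rangle|\le\|U_j^\top\bar x\|_2\|z\|_2\le\sqrt{50000\,r}\le\tfrac12\sqrt{d/8},\qquad\|\theta^*\|_2\le\tau\Gamma\|z\|_2\le1.$$

Regret is nonnegative, so (6) gives

$$\mathbb E\big[R_T\mathbf 1_{\|\theta^*\|_2\le1}\big]\ge0.12\,T\tau\sqrt{d/32}=\Omega(\sqrt{mpT}).$$

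Some parameter of norm at most one has at least this expected regret. ∎

### 5.6 A Spread Vector That Is Sparse Modulo a Subspace

Let $p=2^n$ and index coordinates by subsets of $[n]$. The Walsh vectors are $\chi_y(x)=(-1)^{|x\cap y|}$. Let $H_2$ denote binary entropy. The next lemma is a form of the theorem of Alman and Williams [3]. Its proof uses the triangular factorization found in [2].

**Lemma 5** *For $0<\varepsilon<1/8$, there is a subspace $W_0$ of dimension at most $3pe^{-2\varepsilon^2n}$ such that each $\chi_y$ is congruent modulo $W_0$ to a vector with at most $p^{H_2(4\varepsilon)}$ nonzero entries, each of magnitude at most $3^n$.*

**Proof:** Call a set *small* if its size is below $(\frac12-\varepsilon)n$, and *large* if its size is above $(\frac12+\varepsilon)n$. With $f_a(x)=\mathbf 1_{a\subseteq x}$, the binomial theorem gives $\chi_y=\sum_{a\subseteq y}(-2)^{|a|}f_a$.

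Let $W_0$ be spanned by the $f_a$ with $a$ small, the coordinate vectors $e_x$ with $x$ large, and the $\chi_y$ with $y$ large. Hoeffding's inequality bounds its dimension as claimed.

If $y$ is large, use the zero vector. Otherwise, delete the terms with $a$ small and then zero the coordinates with $x$ large. The remaining entries have magnitude at most $3^n$. A nonzero entry requires $|x\cap y|\ge(\frac12-\varepsilon)n$ with neither $x$ nor $y$ large, and hence $|x\triangle y|\le4\varepsilon n$. There are at most $2^{nH_2(4\varepsilon)}$ such $x$. ∎

A single orthogonal basis is not spread, but a union of randomly signed copies is.

**Lemma 6** *Fix $0<\varepsilon<1/8$ and put $J=\lfloor p^{\varepsilon^2}\rfloor$. For large $p$ there are diagonal sign matrices $D_1,\dots,D_J$ such that $v=D_i\chi_y$, with $(i,y)$ uniform, is $(c_0J/5,\,J^7)$-spread.*

**Proof:** For any choice of signs, $\mathbb Evv^\top=I$. Let $H$ have columns $\chi_y/\sqrt p$, and put $\kappa=J^5$. For independent uniform signs, Fact 4 gives

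$$\mathbb E\sum_{i\ne i'}\max_{|Y|\le2p/\kappa}\big\|(H^\top D_iD_{i'}H)_{Y,Y}\big\|_{\rm op}=O(J^2\kappa^{-1/2}\log^2p)=o(1).$$

Fix signs for which this sum is at most $1$.

Given a unit vector $x$, let $X=\langle v,x\rangle^2$. For each $i$, at most $p/\kappa$ values of $y$ have $X>\kappa$. Consider the Gram matrix of all the unit vectors $D_i\chi_y/\sqrt p$ with $X>\kappa$. Its diagonal blocks are identities, and the norms of its other blocks sum to at most $1$. Its norm is thus at most $2$, which gives $\mathbb E[X\mathbf 1_{X>\kappa}]\le2/J$.

Since $\mathbb EX=1$, for $m=c_0J/5$ and $r=J^7$ we obtain

$$r\,\mathbb E\phi(mX/r)\le\frac{m^2\kappa}{r}+\frac{4m}{J}\le c_0.\qquad\blacksquare$$

**Proof of Theorem 3:** Choose $\varepsilon\in(0,1/8)$ with $H_2(4\varepsilon)+7\varepsilon^2\le\beta$. Take $v$ from Lemma 6, and let $W=\sum_iD_iW_0$. For large $p$,

$$\dim W\le3Jp^{\,1-2\varepsilon^2/\log2}\le p^{1-\varepsilon^2}.$$

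Theorem 4 applies with $s_0\le p^{H_2(4\varepsilon)}$ and $\Gamma=3^n\sqrt p\le p^{2.1}$. Here $rs_0\le p^\beta$ and $mr\Gamma^2\le p^5$. The resulting lower bound $\Omega(\sqrt{JpT})$ proves the second claim with $c=\varepsilon^2/3$.

The full ball is maskable, $h=O(\log p)$ and $s\le\sqrt p$. So the first claim follows from Theorem 1. ∎

Three consequences follow.

**Corollary 1 (Group-sparse $\theta^*$)** *Suppose any $s$ blocks may be active. In the worst case over maskable decision sets, the minimax expected regret is*

$$\widetilde\Theta\big(\min\{T,\ \sqrt{spT}+sb\sqrt T\}\big).$$

This follows from $M\le s^2b^2+ps$ and Theorem 2 with $k=s$. The saving over $\sqrt{sbpT}$ is of order $\min\{\sqrt b,\sqrt{G/s}\}$. Since $w^2=\widetilde\Theta(sb)$, the rate $w^2\sqrt T$ suggested in [13] holds for this class exactly when $G=\widetilde O(sb)$.

**Corollary 2 (Overlapping groups)** *Suppose $\theta^*$ is supported on $a$ of $K\ge2$ known, possibly overlapping groups of at most $k$ coordinates each, with $ak\le\sqrt p$. On every maskable set, Algorithm 1 has expected regret $\widetilde O(\sqrt{a\,pT\log K})$, independently of $k$.*

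This is Theorem 1 with $b=1$, $s=ak$ and $h\le1+a\log K$. Theorem 3 shows that on general decision sets a power of $k$ is necessary, even for $a=1$. The last corollary shows what proving that power to be small would entail.

**Corollary 3 (A rigidity barrier)** *Let $b=1$. Suppose that, for some $\gamma<1/4$, expected regret $\widetilde O(s^\gamma\sqrt{pT})$ is achievable for all $T$ on the unit ball of every subspace, for every family of at most $p^5$ patterns of size at most $s\le\sqrt p$.*

*Then there is $c>0$ such that the following holds for large $p$. Take any sign matrix with $p$ columns whose uniformly random row has four-wise independent uniform entries. It is not the sum of a matrix of rank at most $p/2$ and a matrix with at most $p^c$ nonzero entries per row, each of magnitude at most $\exp(p^c)$.*

**Proof:** We may assume $\gamma\ge0$ and $c<1/4$. A random row $v$ has $\mathbb Evv^\top=I$ and $\mathbb E\langle v,x\rangle^4\le3$ for unit $x$. It is therefore $(m,r)$-spread with $m=p^{1/8}$ and $r=\lceil3m^2/c_0\rceil$.

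Given such a decomposition, apply Theorem 4 with $W$ the row space of the low-rank part. This gives regret $\Omega(p^{1/16}\sqrt{pT})$, with $s=O(p^{1/4+c})$ and $\log T=O(p^c)$. The assumed upper bound is $O(p^{\gamma/4+O(c)}\sqrt{pT})$, a contradiction for small $c$. ∎

Such sign matrices can be constructed explicitly with $O(p^2)$ rows [4]. To our knowledge, the known explicit constructions of rigid sign matrices at this rank reach only logarithmic row sparsity [5, 10].

## 6 Conclusions

On maskable decision sets, group-sparse bandits pay separately for locating the support and for learning its coefficients. The same holds for arbitrary patterns under the conditions of (5). On general decision sets this separation fails for overlapping patterns, because a sparse vector can imitate an unstructured one modulo a small subspace.

Three questions remain open. We do not know whether the term $hbs^2$ in (4) is needed outside the range of (5). We do not know whether Corollary 1, which concerns disjoint groups, extends to all decision sets. Finally, the best exponent in Theorem 3 is unknown.

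## A Definitions and Properties

The Gaussian width of a set $\Omega$ is $\mathbb E\sup_{u\in\Omega}\langle g,u\rangle$, where $g\sim N(0,I)$. In this paper $w$ is the width of the set of unit vectors supported on a pattern. All implied constants below are absolute.

**Fact 1 (Kiefer–Wolfowitz; [16, Chapter 21])** *A compact set spanning $\mathbb R^d$ carries a distribution $\nu$ on at most $d(d+1)/2$ points such that $x^\top(\mathbb E_\nu zz^\top)^{-1}x\le d$ throughout the set.*

**Fact 2 ([16, Chapter 20])** *If $\langle\xi,u\rangle$ is centered and 1-sub-Gaussian for every unit $u\in\mathbb R^d$, then $\|\xi\|_2^2=O(d+\log(1/\delta))$ with probability at least $1-\delta$.*

**Fact 3 (Uniform convergence; [22, Section 8.3])** *For $K$ independent samples from any distribution on $\mathbb R^N$, the expected supremum over halfspaces of the absolute difference between empirical and true probability is $O(\sqrt{N/K})$.*

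**Fact 4 (Rudelson–Vershynin [20, Section 3]; see also [11, Section 12.5])** *Let $H$ be an orthogonal $p\times p$ matrix with entries $\pm p^{-1/2}$, and let $D$ be diagonal with independent uniform signs. For $1\le f\le p$,*

$$\mathbb E\max_{|Y|\le f}\|(H^\top DH)_{Y,Y}\|_{\rm op}=O\big(\sqrt{f/p}\,\log^2(2p)\big).$$
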